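\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Lap}{\mathscr{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\In}{\mathcal{I}_n}

\begin{document}

\title{Consensus, overshoot and fragility of switched multi-agent systems with long sampling periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ single-integrator agents that switch arbitrarily between continuous-time and discrete-time consensus protocols while their weighted undirected graph also switches. The sampling period $h$ and the largest Laplacian eigenvalue $\lambda_n$ are only required to satisfy $h\lambda_n\le\kappa<2$, so the update matrices need not be stochastic. We prove that the states always converge, that consensus is reached from every initial time and state if and only if the links of infinite total weight form a connected graph, and that the classical convergence time of order $n^2$ still holds. These facts extend to balanced digraphs under a corresponding sampling condition. We then determine what long sampling periods cost in the worst case over undirected graphs and switching laws. For each fixed $\kappa\in(1,2)$, the overshoot is $n^{1/p_*+o(1)}$, where $p_*=p_*(\kappa)$ is given by a scalar inequality. This rests on a characterization of all Lyapunov functions $\sum_i\phi(x_i)$ with $\phi$ convex and $C^1$. Moreover, the distance of followers from the convex hull of their leaders is $e^{\Theta(n)}$, and the tolerable relative asymmetry of the links is $e^{-\Theta(n)}$. None of these three effects occurs for $\kappa\le1$.
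\end{abstract}

\section{Introduction}\label{s-intro}

Agents that coordinate through local exchanges appear in formation control, sensor fusion, load balancing and distributed optimization. The basic task in these applications is consensus. A designer needs to know how much connectivity it requires, how long the sampling period may be, and how the states behave on the way to agreement.

Jadbabaie et al.\ \cite{jlm} proved consensus for undirected graphs that are only jointly connected. Olfati-Saber and Murray \cite{osm} treated switching balanced digraphs, and Ren and Beard \cite{rb} and Moreau \cite{moreau} treated general digraphs. For undirected continuous-time (CT) networks, Cao et al.\ \cite{czz} showed that consensus is equivalent to connectivity of the links with infinite total weight. Touri and Nedi\'c \cite{tn} developed such an infinite flow theory for discrete-time (DT) networks. Hendrickx and Tsitsiklis \cite{ht} proved that convergence survives any bounded ratio between the two weights of a link. Nedi\'c et al.\ \cite{noot} found the tight convergence time, of order $n^2$, for doubly stochastic updates, and Chazelle \cite{chazelle} bounded the total motion of the agents. Notarstefano et al.\ \cite{neh} established containment under switching topologies. These results concern dynamics in which every new state is a convex combination of old states. In the DT case this means $h\le1/d_{\max}$, where $d_{\max}$ is the largest weighted degree.

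Zheng, Ma and Wang \cite{zmw} introduced a multi-agent system that switches between CT and DT subsystems. For a finite set of undirected graphs, each of them connected, they proved consensus under the spectral condition $h<2/\lambda_n$, and they left containment control as future work. This condition allows periods up to twice as long as $1/d_{\max}$, and the fastest constant step for a fixed graph can lie in the additional range \cite{xb}. In that range, however, agents give negative weight to their own states and the theory above does not apply. For a finite set of undirected graphs, the theory of paracontractions still gives convergence under joint connectivity \cite{ekn} and finite total motion \cite{veb}; see also Meshulam \cite{meshulam} for a related boundedness theorem. The constants there depend on the particular set of matrices. They do not tell us what happens for arbitrary weights or in large networks.

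The aim of this paper is to decide which parts of consensus theory remain true on the whole range $h\lambda_n\le\kappa<2$, and to measure the failure of the others. Firstly, we prove convergence, the necessary and sufficient graphic criterion and the $n^2$ time bound, for arbitrary time-varying weights and also for balanced digraphs (Theorem \ref{T-criterion}). Secondly, we show that a convex $C^1$ function $\sum_i\phi(x_i)$ is a Lyapunov function for all undirected graphs as soon as it is one for stars (Theorem \ref{T-lyapunov}). This yields the exact exponent of the worst-case overshoot (Theorem \ref{T-overshoot}). Thirdly, for every $\kappa\in(1,2)$ we prove that the worst-case containment error is finite but exponentially large in $n$ (Theorem \ref{T-containment}), and that the worst-case tolerance to link asymmetry is positive but exponentially small (Theorem \ref{T-asymmetry}). Thus the threshold for consensus is $\kappa=2$, whereas the threshold for robustness independent of the network size is $\kappa=1$.

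Section \ref{s-prelim} collects the graph notions and describes the system. Section \ref{s-main} contains the results and their proofs. Section \ref{s-sim} works out three examples, and Section \ref{s-concl} concludes.

We write $\In=\{1,\dots,n\}$, where $n\ge2$, and $\one_S$ for the indicator vector of $S\subset\In$. The $\ell^p$ norm is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. The segment between real numbers $u$ and $v$ is $[u,v]$, whichever of them is larger. Constants in $\Theta(\cdot)$ depend only on $\kappa$.

\section{Preliminaries}\label{s-prelim}

\subsection{Graph theory}

A weighted digraph $\mathscr G$ on $\In$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$. Its Laplacian $L$ is defined by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The graph is \emph{balanced} if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$, and then $x^TLx=\frac12\sum_{i,j}a_{ij}(x_i-x_j)^2$. It is \emph{undirected} if $a_{ij}=a_{ji}$, and then
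\[
y^TLx=\sum_{i<j}a_{ij}(x_i-x_j)(y_i-y_j).
\]

Fix $\kappa\in(0,2)$. We call $L$ \emph{admissible} if it is the Laplacian of an undirected graph and its largest eigenvalue satisfies $\lambda_n(L)\le\kappa$. In that case $\|Lx\|^2\le\kappa x^TLx$, and every degree $\sum_ja_{ij}$ is at most $\kappa$. Admissibility is preserved by deleting edges and by taking disjoint unions or convex combinations.

Two maps $x\mapsto x-Lx$ will be used repeatedly. The \emph{averaging step} on $S$ uses the complete graph on $S$ with weights $1/|S|$. It has $\lambda_n\le1$ and replaces the states in $S$ by their mean. The \emph{star step} uses a star with $N$ leaves and weights $\kappa/(N+1)$, and has $\lambda_n=\kappa$. If the centre is at $a$ and all leaves are at $b$, it acts by
\begin{equation}\label{star}
a\mapsto a+\alpha(b-a),\qquad b\mapsto b-\frac{\alpha}{N}(b-a),\qquad\text{where }\alpha=\frac{N\kappa}{N+1}.
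\end{equation}
When $\alpha>1$, the centre jumps past $b$.

\subsection{System model}

The time axis is divided at instants $0=t_0<t_1<\cdots$, with $t_k\to\infty$, into CT intervals and DT steps of unit length, in an arbitrary order. As in \cite{zmw}, the state $x(t)\in\R^n$ obeys
\begin{subequations}\label{SMAS}
\begin{align}
\dot x(t)&=-\Lap(t)x(t) &&\text{on CT intervals},\\
x(t+1)&=(I_n-h\Lap(t))x(t) &&\text{at DT steps},
\end{align}
\end{subequations}
where $h>0$ is the sampling period and $\Lap(t)$ is the Laplacian of a graph $\mathscr G(t)$. Times interior to a DT step are disregarded. All weights are measurable and bounded on each CT interval. No dwell time, finite set of graphs or lower bound on the positive weights is imposed. Purely CT and purely DT systems are special cases.

\begin{assumption}\label{A}
Every $\mathscr G(t)$ is balanced, and at every DT step
$h\|\Lap(t)x\|^2\le\kappa\,x^T\Lap(t)x$ for all $x\in\R^n$, where $\kappa\in(0,2)$ is a constant.
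\end{assumption}

For undirected graphs this says exactly that $h\lambda_n(\Lap(t))\le\kappa$, that is, $h\Lap(t)$ is admissible. For balanced digraphs it holds whenever $2hd_{\max}\le\kappa$, by the Cauchy--Schwarz inequality.

We write $\int_s^tg\,d\mu$ for the integral of $g$ over the CT part of $[s,t)$ plus $h\sum_\tau g(\tau)$, where $\tau$ runs over the starting times of the DT steps in $[s,t)$.

\begin{definition}
The persistent graph $\mathscr G_\infty$ has an edge $\{i,j\}$ if $\int_0^\infty(a_{ij}+a_{ji})\,d\mu=\infty$. System \eqref{SMAS} reaches consensus if, for every initial time and initial state, all $x_i(t)$ tend to a common limit.
\end{definition}

The next lemma transfers one-step inequalities to CT intervals. It is useful because $r\Lap(t)$ is admissible for small $r>0$ whenever $\mathscr G(t)$ is undirected.

\begin{lemma}\label{L-transfer}
Let $x(\cdot)$ be absolutely continuous and $\Psi$ locally Lipschitz. Suppose that, for almost every $t$, we have $\Psi(x(t)+r\dot x(t))\le\Psi(x(t))-rg(t)$ for all small $r>0$. Then $\Psi(x(\cdot))$ is absolutely continuous and its derivative is at most $-g$ almost everywhere.
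\end{lemma}
{\bf Proof.} Absolute continuity is preserved by Lipschitz maps. Wherever $\dot x(t)$ exists, $\Psi(x(t+r))=\Psi(x(t)+r\dot x(t))+o(r)$. $\blacksquare$

\section{Main results}\label{s-main}

We consider in turn convergence, overshoot, containment and robustness.

Firstly, we give the graphic criterion. Under Assumption \ref{A} the mean $\bar x$ of the states is constant. Put $V(t)=\sum_i(x_i(t)-\bar x)^2$.

\begin{theorem}\label{T-criterion}
Suppose Assumption \ref{A} holds.
\begin{enumerate}
\item[(i)] Every solution of \eqref{SMAS} converges, and agents in the same component of $\mathscr G_\infty$ have the same limit.
\item[(ii)] System \eqref{SMAS} reaches consensus if and only if $\mathscr G_\infty$ is connected.
\item[(iii)] If $\int_s^t\sum_{i\in S,j\notin S}a_{ij}\,d\mu\ge\beta>0$ for every nonempty proper subset $S$ of $\In$, then
\[
V(t)\le\Big(1-\frac{(2-\kappa)\min\{8\beta,1\}}{16n^2}\Big)V(s).
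\]
\end{enumerate}
\end{theorem}
{\bf Proof.} On CT intervals $\dot V=-2x^T\Lap x$. A DT step changes $V$ by $-2hx^T\Lap x+h^2\|\Lap x\|^2$. Hence $D(s,t)=\int_s^tx^T\Lap x\,d\mu$ satisfies
\begin{equation}\label{dissipation}
(2-\kappa)D(s,t)\le V(s)-V(t).
\end{equation}
In particular $\|x(t)\|$ is nonincreasing and $D(s,\infty)\to0$ as $s\to\infty$.

For a function $\phi$ with locally Lipschitz derivative, let
\[
\Delta_\phi(u,v)=\phi(v)-\phi(u)-\phi'(u)(v-u)=\int_{[u,v]}|v-r|\,\phi''(r)\,dr.
\]
Since the graph is balanced, $\sum_{i,j}a_{ij}(\phi(x_j)-\phi(x_i))=0$. Thus $\sum_i\phi'(x_i)(\Lap x)_i=\sum_{i,j}a_{ij}\Delta_\phi(x_i,x_j)$, and
\[
\sum_i\phi(x_i(t))-\sum_i\phi(x_i(s))=-\int_s^t\sum_{i,j}a_{ij}\Delta_\phi(x_i,x_j)\,d\mu+\sum_\tau\sum_i\Delta_\phi(x_i(\tau),x_i(\tau+1)),
\]
where $\tau$ runs over the DT steps in $[s,t)$. For $J\subset\R$ put $K_J(u,v)=\int_{J\cap[u,v]}|v-r|\,dr$, and define an absolutely continuous measure $B$ on $\R$ by
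\[
B(J)=\int_s^t\sum_{i,j}a_{ij}K_J(x_i,x_j)\,d\mu+\sum_\tau\sum_iK_J(x_i(\tau),x_i(\tau+1)).
\]
Since $K_\R(u,v)=(u-v)^2/2$, we obtain
\begin{equation}\label{budget}
\Big|\sum_i\phi(x_i(t))-\sum_i\phi(x_i(s))\Big|\le\int|\phi''|\,dB,\qquad B(\R)\le\Big(1+\frac\kappa2\Big)D(s,t)\le2D(s,t).
\end{equation}
The first inequality remains true, with the same $B$, if $t$ is replaced by any time in $[s,t]$.

(i) Take $\phi(r)=r^k$ for $k=1,\dots,n$. The solution is bounded, so by \eqref{budget} each power sum $\sum_ix_i(t)^k$ converges. These sums determine a vector up to permutation, so $x(t)$ has finitely many limit points. Its jumps are square summable and hence tend to zero, so its set of limit points is connected. Therefore $x(t)$ converges. Since $\int(a_{ij}+a_{ji})(x_i-x_j)^2d\mu<\infty$, the limits agree across every edge of $\mathscr G_\infty$.

(ii) Sufficiency follows from (i). Suppose $S\ne\In$ is a component of $\mathscr G_\infty$, and let $w(t)=\sum_{i\in S,j\notin S}(a_{ij}+a_{ji})=\|\Lap(t)^T\one_S\|_1$. Choose $s$ with $\sqrt n\int_s^\infty w\,d\mu<1/2$ and start from $x(s)=\one_S$. Then $\|x(t)\|_\infty\le\sqrt n$, so the total change of $\one_S^Tx$ is less than $1/2$. Consensus would require a change of $|S|(n-|S|)/n\ge1/2$.

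(iii) Let $J=(\xi,\xi+g)$ be a gap between consecutive distinct values of $x(s)$. Let $J'$ be its closed middle half, and let $S$ be the set of agents initially below the gap. If $u$ and $v$ lie on opposite sides of $J'$, then $K_J(u,v)\ge g^2/8$. There are three cases.

a) Some agent visits $J'$ during $[s,t]$. Let $\phi$ vanish outside $J$, with $\phi''=-1$ on $J'$ and $\phi''=1$ on $J\setminus J'$. Then $\phi\ge0$ everywhere, $\phi\ge g^2/32$ on $J'$, and $\phi(x_i(s))=0$ for all $i$. By \eqref{budget}, $B(J)\ge g^2/32$.

b) Some agent jumps over $J'$ in a DT step. Then $B(J)\ge g^2/8$.

c) The agents of $S$ stay below $J'$ and the others stay above it. The hypothesis, applied to $S$ and to its complement, gives $B(J)\ge\beta g^2/4$.

In each case $B(J)\ge\min\{8\beta,1\}g^2/32$. The gap lengths satisfy $V(s)\le\frac n4(\sum g)^2\le\frac{n^2}4\sum g^2$. Summing over the gaps gives $2D(s,t)\ge\min\{8\beta,1\}V(s)/(8n^2)$, and \eqref{dissipation} completes the proof. $\blacksquare$

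\begin{remark}
The use of squared gaps comes from \cite{noot}, where a ring shows that the order $n^2$ is optimal. The argument there needs the fact that no agent enters a gap before a link crosses it. This is false for long sampling periods, and \eqref{budget} replaces it. The bound in (iii) does not depend on the number of switches in $[s,t]$.
\end{remark}

The theorem also covers the nonlinear protocol of \cite{zmw}, in which $x_j-x_i$ is replaced by $f(x_j-x_i)$.

\begin{corollary}
Let $f$ be continuous and odd, with $\gamma_1r\le f(r)\le\gamma_2r$ for $r\ge0$, where $\gamma_1>0$. Suppose the graphs are undirected, $\mathscr G_\infty$ is connected, and $h\gamma_2\lambda_n(\Lap(t))\le\kappa<2$ at all DT steps. Then every solution of the nonlinear protocol tends to consensus.
\end{corollary}
{\bf Proof.} A given solution also solves \eqref{SMAS} with symmetric weights lying between $\gamma_1a_{ij}$ and $\gamma_2a_{ij}$. Apply Theorem \ref{T-criterion}(i). $\blacksquare$

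\medskip
Next, we study the transient. From now on the graphs $\mathscr G(t)$ are undirected. For doubly stochastic updates, $\sum_i\phi(x_i)$ is nonincreasing for every convex $\phi$. The following theorem identifies the functions that keep this property.

\begin{theorem}\label{T-lyapunov}
Let $\phi:\R\to\R$ be convex and continuously differentiable. Then $\sum_i\phi(x_i(t))$ is nonincreasing along all solutions of \eqref{SMAS}, for all $n$ and all undirected networks satisfying Assumption \ref{A}, if and only if
\begin{equation}\label{starineq}
\phi(a+\kappa(b-a))-\phi(a)\le\kappa(b-a)\phi'(b)\qquad\text{for all }a,b\in\R.
\end{equation}
\end{theorem}
{\bf Proof.} For necessity, the star step \eqref{star} gives
\[
\phi(a+\alpha(b-a))-\phi(a)\le N\Big[\phi(b)-\phi\Big(b-\frac\alpha N(b-a)\Big)\Big].
\]
Letting $N\to\infty$ yields \eqref{starineq}.

For sufficiency, by Lemma \ref{L-transfer} it is enough to treat one step $u=x-Lx$ with $L$ admissible. Put $y_i=\phi'(u_i)$ and $E_i=\phi(x_i)-\phi(u_i)-y_i(x_i-u_i)$. Then
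\begin{equation}\label{bregman}
\sum_i\phi(x_i)-\sum_i\phi(u_i)=\sum_iE_i+y^TLx.
\end{equation}
Define
\[
m_i=\max_{b\in\R}\,(b-x_i)(y_i-\phi'(b)),\qquad\psi_i=\operatorname{sgn}(u_i-x_i)\sqrt{m_i}.
\]
The product is nonnegative on $[x_i,u_i]$ and nonpositive elsewhere. So the maximum is attained on this segment, and $\psi_i^2=m_i$.

By \eqref{starineq} and the tangent inequality for $\phi$ at $u_i$, every $b$ satisfies
\[
\kappa(b-x_i)\phi'(b)\ge\phi(u_i)+y_i\big(x_i+\kappa(b-x_i)-u_i\big)-\phi(x_i)=\kappa(b-x_i)y_i-E_i.
\]
Hence
\begin{equation}\label{vertex}
\kappa\psi_i^2\le E_i.
\end{equation}
We claim that for all $i$ and $j$,
\begin{equation}\label{edge}
-(x_i-x_j)(y_i-y_j)\le(\psi_i-\psi_j)^2.
\end{equation}
We may assume $X=x_j-x_i>0$ and $Y=y_i-y_j>0$, so that $u_i>u_j$. We show that $\psi_i-\psi_j\ge\sqrt{XY}$ in each of three cases.

a) $u_j\ge x_j$. Then $u_i>x_i$. Let $b\in[x_j,u_j]$ attain $m_j$, and put $X'=b-x_j\ge0$ and $Y'=y_j-\phi'(b)\ge0$. Testing $m_i$ with this $b$ gives
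\[
\psi_i\ge\sqrt{(X'+X)(Y'+Y)}\ge\sqrt{X'Y'}+\sqrt{XY}=\psi_j+\sqrt{XY}.
\]

b) $u_i\le x_i$. Then $u_j<x_j$. Let $b\in[u_i,x_i]$ attain $m_i$, and put $X'=x_i-b\ge0$ and $Y'=\phi'(b)-y_i\ge0$. In the same way, $-\psi_j\ge\sqrt{(X'+X)(Y'+Y)}\ge-\psi_i+\sqrt{XY}$.

c) $u_i>x_i$ and $u_j<x_j$. The function $r\mapsto y_i-rY-\phi'(x_i+rX)$ is nonnegative at $0$ and nonpositive at $1$, so it vanishes at some $r\in[0,1]$. Testing both maxima with $b=x_i+rX$ gives $\psi_i\ge r\sqrt{XY}$ and $-\psi_j\ge(1-r)\sqrt{XY}$.

This proves \eqref{edge}. Multiplying it by $a_{ij}\ge0$, summing over $i<j$ and using \eqref{vertex}, we find
\[
-y^TLx\le\psi^TL\psi\le\kappa\|\psi\|^2\le\sum_iE_i.
\]
Thus \eqref{bregman} is nonnegative. $\blacksquare$

\begin{remark}
The number $m_i+x_iy_i$ is the value at $(x_i,y_i)$ of the Fitzpatrick function \cite{fitz} of $\phi'$. For complete graphs with equal weights, $L$ is a multiple of the identity minus an expectation. Sharp $L^p$ bounds for such centring operators, and for their conditional versions, are due to Franchetti \cite{franchetti} and to Shargorodsky and Sharia \cite{ss}. Inequality \eqref{edge} is what allows arbitrary weighted graphs here.
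\end{remark}

Let the \emph{overshoot} $M_n(\kappa)$ be the supremum of $\|x(t)\|_\infty$ over all $t$, all initial states with $\|x(0)\|_\infty\le1$, and all undirected $n$-agent systems satisfying Assumption \ref{A}. For $\kappa\le1$ the updates are stochastic and $M_n(\kappa)=1$. For $1<\kappa<2$, let $p_*=p_*(\kappa)$ be the largest $p\ge2$ such that
\begin{equation}\label{pstar}
|1+(\kappa-1)s|^p-|1-s|^p\le p\kappa s\qquad\text{for all }s\in\R.
\end{equation}
This number exists: the set of such $p$ is closed, it contains $2$, and it is bounded because $s=1$ forces $\kappa^p\le p\kappa$.

\begin{theorem}\label{T-overshoot}
Let $1<\kappa<2$. Then $M_n(\kappa)\le n^{1/p_*}$ for all $n$. For every $p>p_*$ there is $c>0$ such that $M_n(\kappa)\ge cn^{1/p}$ for all $n$. In particular, $M_n(\kappa)=n^{1/p_*+o(1)}$.
\end{theorem}
{\bf Proof.} For $\phi=|\cdot|^p$, condition \eqref{starineq} is homogeneous and holds when $b=0$. With $b=1$ and $a=1-s$ it becomes \eqref{pstar}. Theorem \ref{T-lyapunov} therefore gives $\|x(t)\|_\infty\le\|x(t)\|_{p_*}\le\|x(0)\|_{p_*}\le n^{1/p_*}$.

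Now let $p>p_*$. Since \eqref{pstar} fails, there are a star step $W$ on some number $m$ of agents and a vector $z\ne0$ with $\|Wz\|_p=\gamma\|z\|_p$, where $\gamma>1$. We first turn this into an amplifier for equal inputs, using the standard tensor power device. The Kronecker power $W^{\otimes k}$ is a product of $k$ admissible steps on $m^k$ agents, each using a disjoint union of stars. The vector $z^{\otimes k}$ takes at most $(k+1)^m$ values, and $W^{\otimes k}$ multiplies its $p$-norm by $\gamma^k$. By the triangle inequality, one of its level sets $S$ satisfies
\[
\|w\|_p\ge\gamma^k(k+1)^{-m}|S|^{1/p},\qquad w=W^{\otimes k}\one_S.
\]
Fix $k$ so large that $\|w\|_p^p>(1+k\ln m)|S|\ge\sum_{l=1}^{m^k}|S|/l$. Then for some $l$, the $l$-th largest of the numbers $|w_i|$, which we call $A$, satisfies $lA^p>|S|$. On the other hand, $lA^2\le\|w\|^2\le|S|$. Since $p>2$, it follows that
\[
A>1,\qquad A^{-p}<\nu<1,\qquad\text{where }\nu=l/|S|.
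\]

To iterate the amplifier, group the agents in pairs with opposite states $v$ and $-v$, and call $|v|$ the amplitude of the pair. One step on the edge inside a pair, with weight in $[0,1/2]$, lowers its amplitude to any desired value. Take $|S|$ pairs of amplitude $v$ and $m^k-|S|$ pairs of amplitude zero. They form two copies of the $m^k$-agent network, with states $v\one_S$ and $-v\one_S$. Apply $W^{\otimes k}$ to both copies and then lower the amplitudes. This leaves $l$ pairs of amplitude $Av$ and all the other pairs at zero. In particular, the supply of zero pairs does not shrink.

Start with $n_0$ pairs of amplitude $1$ and $m^k$ zero pairs. After $j$ rounds we have $n_j$ pairs of amplitude $A^j$, where $n_{j+1}=l\lfloor n_j/|S|\rfloor\ge\nu n_j-l$. Hence $n_j\ge\nu^jn_0-l/(1-\nu)$, which is at least $1$ if $n_0\ge(1+l/(1-\nu))A^{pj}$. So amplitude $A^j$ is reached with at most $c'A^{pj}$ agents, where $c'$ does not depend on $j$. Since $M_n(\kappa)$ is nondecreasing in $n$ and at least $1$, the lower bound follows. $\blacksquare$

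\begin{remark}
The exponent $1/p_*$ is strictly below the value $1/2$ given by the quadratic Lyapunov function. It tends to $0$ as $\kappa\downarrow1$ and to $1/2$ as $\kappa\uparrow2$. To see this, put $\delta_p(s)=|1+s|^p-1-ps$. Then \eqref{pstar} reads $\delta_p((\kappa-1)s)\le\delta_p(-s)$. By convexity it holds if $(\kappa-1)G(p)\le1$, where
\[
G(p)=\sup_{s\ne0}\frac{\delta_p(s)}{\delta_p(-s)}=\max_{|\omega|\le\pi/2}\frac{\int_0^1(1-r)|\cos\omega+r\sin\omega|^{p-2}dr}{\int_0^1(1-r)|\cos\omega-r\sin\omega|^{p-2}dr}.
\]
The function $G$ is finite and continuous on $[2,\infty)$, with $G(2)=1$. This gives the first two statements. The third follows from $\kappa^{p_*}\le p_*\kappa$.
\end{remark}

In the following, we consider leaders and imperfect links. Both problems require control of the total amount exchanged over the links, whose rate is
\[
F(L,x)=\sum_{i<j}a_{ij}|x_i-x_j|.
\]
The key is a Lyapunov function built from all subgroups of agents. For $S\subset\In$, let $\bar x_S$ be the mean over $S$ and let $\sigma_S(x)=\big(\sum_{i\in S}(x_i-\bar x_S)^2\big)^{1/2}$. Put
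\[
\theta=\frac{224}{(2-\kappa)^2},\qquad C=1+\theta,\qquad\Phi(x)=\sum_{|S|\ge2}\theta^{|S|}\sigma_S(x).
\]
Then $\Phi$ is a seminorm and $\Phi(x)\le C^n\|x\|$.

\begin{lemma}\label{L-flux}
If $L$ is admissible, then $\Phi(x-Lx)\le\Phi(x)-F(L,x)$ for all $x$. Consequently, for undirected networks satisfying Assumption \ref{A}, every solution of \eqref{SMAS} satisfies
\begin{equation}\label{flux}
\int_0^\infty F(\Lap(t),x(t))\,d\mu\le C^n\|x(0)\|.
\end{equation}
\end{lemma}
{\bf Proof.} Write $\epsilon=2-\kappa$ and $d_{ij}=|x_i-x_j|$. For $i,j\in U\subset\In$, put $e_{ij}(U)=a_{ij}d_{ij}^2/\sigma_U(x)$. Terms with $d_{ij}=0$ are read as zero.

Fix $S$ with $|S|\ge2$. Let $P$ be the orthogonal projection onto the zero-sum vectors supported on $S$, and put $y=Px$ and $\sigma=\|y\|=\sigma_S(x)$. Let $g_S=y/\sigma$, or $g_S=0$ if $\sigma=0$. Let $L_S$ be the Laplacian of the edges inside $S$. Let $v_S$ be supported on $S$, with entries $\sum_{j\notin S}a_{ij}(x_j-x_i)$. Then
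\[
P(x-Lx)=y-L_Sy+Pv_S.
\]
Call an edge leaving $S$ \emph{short} if $d_{ij}\le\sigma$ and \emph{long} otherwise, and split $v_S=v'+v''$ accordingly. Since all degrees are below $2$,
\[
\|v'\|^2\le2\sum_{\rm short}a_{ij}d_{ij}^2,\qquad\|v''\|\le\sum_{\rm long}a_{ij}d_{ij}.
\]
Let $z=y-L_Sy+Pv'$. As $L_S$ is admissible,
\begin{align*}
\|z\|^2-\sigma^2&\le-2y^TL_Sy+2y^Tv'+\Big(1+\frac\epsilon4\Big)\|L_Sy\|^2+\Big(1+\frac4\epsilon\Big)\|v'\|^2\\
&\le-\frac\epsilon2\,y^TL_Sy+2y^Tv'+\frac{12}\epsilon\sum_{\rm short}a_{ij}d_{ij}^2.
\end{align*}
If $\sigma>0$, use $\|z\|\le\sigma+(\|z\|^2-\sigma^2)/(2\sigma)$. If $\sigma=0$, then $z=v'=0$. Together with $\sigma_S(x-Lx)\le\|z\|+\|v''\|$ and $g_S^Tv'\le g_S^Tv_S+\|v''\|$, this gives in both cases
\[
\sigma_S(x-Lx)-\sigma\le g_S^Tv_S-\frac\epsilon4\sum_{\{i,j\}\subset S}e_{ij}(S)+\frac6\epsilon\sum_{i\in S,\,j\notin S}\frac{a_{ij}d_{ij}^2}{\max\{\sigma,d_{ij}\}}.
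\]
For $i\in S$ and $j\notin S$ we have $\sigma_{S\cup\{j\}}^2\le\sigma^2+(\sigma+d_{ij})^2\le5\max\{\sigma,d_{ij}\}^2$. Since $6\sqrt5<14$,
\begin{equation}\label{subset}
\sigma_S(x-Lx)-\sigma_S(x)\le g_S^Tv_S-\frac\epsilon4\sum_{\{i,j\}\subset S}e_{ij}(S)+\frac{14}\epsilon\sum_{i\in S,\,j\notin S}e_{ij}(S\cup\{j\}).
\end{equation}

Multiply \eqref{subset} by $\theta^{|S|}$ and sum over $S$. To handle the first terms, fix an edge $\{i,j\}$ and a nonempty $T\subset\In\setminus\{i,j\}$. The sets $T\cup\{i\}$ and $T\cup\{j\}$ together contribute through this edge
\[
\theta^{|T|+1}a_{ij}(x_j-x_i)\big(\chi(x_i)-\chi(x_j)\big),\qquad\chi(r)=\frac{c\,(r-\bar x_T)}{\sqrt{\sigma_T^2+c\,(r-\bar x_T)^2}},\quad c=\frac{|T|}{|T|+1},
\]
with $0/0=0$. This is nonpositive because $\chi$ is nondecreasing. Among the remaining terms, $e_{ij}(U)$ occurs with a positive sign only for $S=U\setminus\{i\}$ and $S=U\setminus\{j\}$. Its total coefficient is therefore at most
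\[
-\frac\epsilon4\theta^{|U|}+\frac{28}\epsilon\theta^{|U|-1}=-\frac\epsilon8\theta^{|U|}\le-1.
\]
Keeping only the terms $e_{ij}(\{i,j\})=\sqrt2\,a_{ij}d_{ij}$ proves the one-step inequality. Since $F$ is linear in $L$, Lemma \ref{L-transfer} gives \eqref{flux}. $\blacksquare$

\medskip
For $1<\kappa<2$, we now fix an integer $N>1/(\kappa-1)$. The number $\alpha$ in \eqref{star} then satisfies $1<\alpha<2\le N$.

Consider $n$ followers with an undirected graph, and two stationary leaders at $1$ and $-1$. Follower $i$ listens to the leaders with weights $b_i^+(t)\ge0$ and $b_i^-(t)\ge0$. Put $b_i=b_i^++b_i^-$, $f_i=b_i^+-b_i^-$ and $H=\Lap+\operatorname{diag}(b_i)$. The protocol becomes
\begin{equation}\label{leaders}
\dot x=-Hx+f\quad\text{(CT)},\qquad x(t+1)=x(t)+h\big(-H(t)x(t)+f(t)\big)\quad\text{(DT)}.
\end{equation}
Let $R_n(\kappa)$ be the supremum of $\|x(t)\|_\infty$ over all $t$, all $x(0)\in[-1,1]^n$, and all systems \eqref{leaders} with $h\lambda_n(H(t))\le\kappa$ at the DT steps. Thus $R_n(\kappa)-1$ is the worst distance of a follower from the convex hull of the leaders.

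\begin{theorem}\label{T-containment}
If $\kappa\le1$, then $R_n(\kappa)=1$. If $1<\kappa<2$, then
\[
(2\alpha-1)^{\lfloor(n-1)/N\rfloor}\le R_n(\kappa)\le\sqrt n+\sqrt2\,C^{2n}.
\]
Under a suitable periodic switching law, a follower attains the lower bound infinitely often, from every initial state.
\end{theorem}
{\bf Proof.} If $\kappa\le1$, then $hH_{ii}\le1$ and both subsystems leave $[-1,1]^n$ invariant.

Let $1<\kappa<2$ and $r_k=(2\alpha-1)^k$. We claim that, from any state, any follower can be placed at either of $\pm r_k$ by a fixed sequence of DT steps that involves only this follower and $kN$ prescribed helpers. For $k=0$, use one step with $hb_i^\pm=1$. For the induction, add $N$ new helpers. Using the old helpers, place the new ones at $r_k$, one after another, and then place the chosen follower at $-r_k$. A star step centred at this follower, with the new helpers as leaves, sends it to $-r_k+2\alpha r_k=r_{k+1}$. Exchanging the leaders gives $-r_{k+1}$. Taking $k=\lfloor(n-1)/N\rfloor$ and repeating the sequence proves the lower bound and the last assertion.

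For the upper bound, fix a time $T$ and a follower $l$. Solve the adjoint system backwards from $y(T)=\one_{\{l\}}$, with $\dot y=Hy$ on CT intervals and $y(t)=(I_n-hH(t))y(t+1)$ at DT steps. Then $\|y(0)\|\le1$ and
\[
x_l(T)=y(0)^Tx(0)+\int_0^Ty^Tf\,d\mu,
\]
where $y$ is evaluated at the end of each DT step. Take two copies of the follower graph and join the two copies of each $i$ by an edge of weight $b_i/2$. The resulting Laplacian acts as $\Lap$ on vectors $(y,y)$ and as $H$ on vectors $(y,-y)$. Its largest eigenvalue is therefore $\lambda_n(H)$. In reversed time, $(y,-y)$ solves \eqref{SMAS} on this $2n$-agent network, and the new edges contribute $\sum_ib_i|y_i|$ to $F$. By \eqref{flux}, $\int_0^T\sum_ib_i|y_i|\,d\mu\le\sqrt2\,C^{2n}$. Since $|f_i|\le b_i$ and $\|x(0)\|\le\sqrt n$, the bound follows. $\blacksquare$

\begin{remark}
The same argument shows that, for $\kappa>1$, the factor $C^n$ in \eqref{flux} cannot be replaced by one that is subexponential in $n$.
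\end{remark}

Finally, we return to the leaderless system and let the two directions of a link differ slightly. The nominal undirected weights $a_{ij}(t)$ satisfy Assumption \ref{A}, but the agents run \eqref{SMAS} with measurable weights
\begin{equation}\label{attenuation}
(1-\eta)a_{ij}(t)\le\tilde a_{ij}(t)\le a_{ij}(t),
\end{equation}
which need not be symmetric. Let $\eta_n(\kappa)$ be the supremum of those $\eta\in[0,1]$ for which all solutions of all such $n$-agent systems are bounded. For $1<\kappa<2$, put $q=(1+\alpha)/2>1$ and $m_0=\lceil2N/(\alpha-1)\rceil$.

\begin{theorem}\label{T-asymmetry}
If $\kappa\le1$, then $\eta_n(\kappa)=1$. If $1<\kappa<2$, then $\eta_n(\kappa)=e^{-\Theta(n)}$ as $n\to\infty$. More precisely:
\begin{enumerate}
\item[(i)] If $\eta\le\frac14C^{-n}$, every solution converges, and consensus is reached whenever $\mathscr G_\infty$ is connected.
\item[(ii)] If $q^{-k}<\eta\le1$ and $n\ge2(m_0+kN)+1$ for some integer $k$, then there are a periodic DT sequence of connected undirected graphs with $h\lambda_n\le\kappa$, and periodic weights satisfying \eqref{attenuation}, for which some solution grows exponentially.
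\end{enumerate}
\end{theorem}
{\bf Proof.} For $\kappa\le1$ the perturbed updates are stochastic, so all solutions are bounded.

(i) Let $L$ be admissible and let $\tilde L$ be a perturbation as in \eqref{attenuation}. Then $\|(L-\tilde L)x\|\le2\eta F(L,x)$. By Lemma \ref{L-flux},
\[
\Phi(x-\tilde Lx)\le\Phi(x)-(1-2\eta C^n)F(L,x)\le\Phi(x)-\tfrac12F(L,x).
\]
With Lemma \ref{L-transfer} this gives $\int F\,d\mu<\infty$ along every perturbed solution. Hence $x$ has finite total variation, and its limits agree across the edges of $\mathscr G_\infty$.

(ii) Let $\mathcal S$ be the closure of the set of finite products of perturbed DT steps. It is a semigroup, and it contains all averaging steps and star steps. For a set $P$ of $m$ agents, an agent $z\notin P$ and a number $\rho>-m$, let $T(P,z,\rho)$ be the matrix that replaces every state in $P\cup\{z\}$ by
\[
\frac{\sum_{i\in P}x_i+\rho x_z}{m+\rho}
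\]
and leaves the other states unchanged. Say that $(m,u)$ is \emph{realizable} if $T(P,z,1-u)\in\mathcal S$ for all such $P$ and $z$. We will amplify the bias $u$ until the weight $1-u$ becomes negative.

First, $(m_0,\eta)$ is realizable. Indeed, let $\rho=1-\eta$ and take the complete graph on $P\cup\{z\}$ with $ha_{ij}=1/(m_0+\rho)$. It has $h\lambda_n\le1+1/m_0\le\kappa$. Multiplying the weights $a_{iz}$, $i\in P$, by $\rho$ gives exactly $T(P,z,\rho)$.

Next, suppose $(m,u)$ is realizable, with $m\ge m_0$ and $0<u\le1$. Let $\rho=1-u$ and $m'=m+N$. Take disjoint sets $P$ and $Q$ of sizes $m$ and $N$, and a further agent $z$. Average $P\cup Q$, call the common value $c$, and put $d=x_z-c$. A star step with centre $z$ and leaves $Q$ moves $z$ to $c+(1-\alpha)d$ and the leaves to $c+\alpha d/N$. Now apply $T(P,j,\rho)$ for each $j\in Q$, then the averaging step $T(P,z,1)$, and repeat this cycle. On $P\cup Q\cup\{z\}$ the cycle is a stochastic matrix whose columns indexed by $P$ are positive, so its powers drive these agents to a common value. Each factor preserves $\sum_Px_i+\rho\sum_Qx_j+x_z$. The common value is therefore
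\[
c+\frac{\rho\alpha+1-\alpha}{m+N\rho+1}\,d=c+\frac{1-\alpha u}{m'+1-Nu}\,d.
\]
This equals $c+\frac{1-u'}{m'+1-u'}\,d$, where
\[
u'=\frac{m'\alpha-(N-\alpha)}{m'-(N-\alpha)u}\,u\ \ge\ \Big(\alpha-\frac N{m'}\Big)u\ \ge\ qu,\qquad m'+1-u'=\frac{m'(m'+1-Nu)}{m'-(N-\alpha)u}>0.
\]
The limiting map is thus $T(P\cup Q,z,1-u')$, and $(m+N,u')$ is realizable.

Since $\eta q^k>1$, after at most $k$ such stages we reach a realizable pair $(m,u)$ with $u>1$ and $m\le m_0+kN$. Put $\rho=1-u$ and $\zeta=\rho/(m+\rho)<0$. Choose disjoint sets $P_1$ and $P_2$ of size $m$, and a further agent $z$. Consider the states equal to $a$ on $P_1$, to $b$ on $P_2\cup\{z\}$, and to zero elsewhere. The matrix $T(P_1,z,\rho)$ moves $P_1\cup\{z\}$ to $a+\zeta(b-a)$, which is farther from $b$ by the factor $1-\zeta$. Hence $T(P_2,z,\rho)T(P_1,z,\rho)\in\mathcal S$ preserves this two-dimensional space and multiplies $b-a$ by $(1-\zeta)^2>1$. Its spectral radius exceeds $1$.

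By continuity, some finite product of perturbed steps also has spectral radius greater than $1$. In each factor, replace every nominal and perturbed weight $a$ between distinct agents by $(1-\delta)a+\delta/(nh)$. This preserves admissibility and \eqref{attenuation}, and it makes every graph connected. For small $\delta>0$ the spectral radius still exceeds $1$. Periodic repetition completes the proof. $\blacksquare$

\begin{remark}
The nominal system in (ii) satisfies all hypotheses of \cite[Theorem 3]{zmw}, and the perturbation only weakens links. Thus the convergence theory for links of bounded asymmetry \cite{ht} cannot be extended, for all network sizes, to the condition $h\lambda_n\le\kappa$ with any $\kappa>1$.
\end{remark}

\section{Simulations}\label{s-sim}

The following examples are evaluated directly from the formulas above. No proof depends on them.

\begin{example}
Let $p=4$ and $r=\kappa-1\in(0,1)$. Inequality \eqref{pstar} reduces to
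\[
(1-r^4)s^2-4(1+r^3)s+6(1-r^2)\ge0\qquad\text{for all }s,
\]
which is equivalent to $r+1/r\ge1+\sqrt3$. By Theorem \ref{T-lyapunov}, $\sum_ix_i^4$ is a Lyapunov function for all undirected networks exactly when
\[
\kappa\le\tfrac12\Big(3+\sqrt3-\sqrt{2\sqrt3}\Big)\approx1.4354.
\]
In this range the overshoot never exceeds $n^{1/4}$.
\end{example}

\begin{example}
Let $h=1$, $\kappa=1.8$ and $N=3$, so that $\alpha=1.35$. In four steps, four followers copy the leaders and reach $(1,1,1,-1)$. A star step with weights $0.45$ then gives $(0.1,0.1,0.1,1.7)$, so the last follower has left $[-1,1]$. In general, the law of Theorem \ref{T-containment} uses $3k+1$ followers and $(4^{k+1}-1)/3$ steps to reach $1.7^k$. With $13$ followers it reaches $8.3521$ after $341$ steps. With $61$ followers it passes $4\times10^4$, although only after a very long time.
\end{example}

\begin{example}
With the same parameters, $q=1.175$ and $m_0=18$. Taking $k=29$ in Theorem \ref{T-asymmetry} shows that a relative link error of $1\%$ can destabilize a network of $211$ agents. Taking $k=86$ shows that an error of $10^{-6}$ can destabilize a network of $553$ agents. If $h\lambda_n\le1$ is enforced instead, no weakening of links destabilizes any network.
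\end{example}

\section{Conclusions}\label{s-concl}

We have studied switched CT and DT multi-agent systems on the whole range $h\lambda_n\le\kappa<2$. Convergence, the graphic criterion and the $n^2$ time bound hold throughout this range. For undirected networks and each fixed $\kappa\in(1,2)$, the worst-case overshoot is $n^{1/p_*+o(1)}$, the containment error is $e^{\Theta(n)}$, and the tolerance to asymmetry is $e^{-\Theta(n)}$. The lower bounds use specially designed switching laws with no connectivity bound uniform in $n$, and they do not describe typical switching. The exact bases of the two exponentials remain open, as do the corresponding questions for a prescribed underlying graph and for systems with time-delays.

\end{document}
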